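\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\E{\mathcal{E}}
\def\cR{\mathcal{R}}
\def\cH{\mathcal{H}}
\def\cU{\mathcal{U}}
\def\EX{\mathbb{E}}
\def\tl{\widetilde{\ell}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Which Pairwise Losses Learn to Rank?\\ A Classification of Convex Losses for Arbitrary Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best predictor for the pairwise least-square loss is a difference of scores $g(x)-g(x')$. For this reason the online algorithm OPERA of Ying and Zhou learns the correct ranking when it is run with a difference kernel. We determine which convex losses share these properties, for an arbitrary label space and an arbitrary bounded misranking cost. First, a loss is consistent for ranking if and only if, up to a penalty that never changes the minimal risk, it is a differentiable two-class loss: it treats a label $y$ as $a(y)$ positive and $b(y)$ negative examples. Hence the usual pairwise losses are inconsistent with three grades, and no convex pairwise loss is consistent for the unweighted misranking risk with four. Second, among losses with a nonzero derivative at the origin, exactly three families lose nothing by the restriction to scores. They are of least-square, Bradley--Terry and angular type, and they correspond to the three kinds of one-parameter subgroups of $\mathrm{PGL}_2(\R)$. Finally, we prove almost sure convergence of OPERA for smooth convex losses and deduce that both classifications describe its last iterate.
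\end{abstract}

\section{Introduction}

Let $\X\subset\R^d$ be compact and infinite. Let $\Y$ be a standard Borel space of labels, such as a finite set of grades or an interval, and let $\rho$ be a distribution on $\X\times\Y$. In pairwise learning a predictor $f:\X\times\X\to\R$ is judged on two independent examples $(X,Y)$, $(X',Y')$ drawn from $\rho$, through the risk
$$\E(f)=\EX\,\ell(f(X,X'),Y,Y').$$
A general $f$ need not define an order. Most ranking methods therefore learn a \emph{score} $g:\X\to\R$ and predict with $Dg(x,x')=g(x)-g(x')$.

Ying and Zhou \cite{YZ} analyzed an online kernel algorithm, OPERA, for the loss $(t-y+y')^2$. Their results on scores start from an identity: the best pairwise predictor is $Df_\rho$, where $f_\rho(x)=\EX[Y\mid X=x]$. So the restriction to scores costs nothing, and the limit of the algorithm orders the inputs correctly. They close by asking for corresponding results for general losses.

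Later work \cite{LLZZ,YZ2} shows that, for other convex losses, the risk approaches its minimum over the hypothesis space. This does not say whether the minimum is the right target. Once the least-square identity is gone, two questions arise.
\begin{itemize}
\item For which losses does minimizing the risk over scores always give an optimal ranking?
\item For which losses do scores always reach the risk of the best pairwise predictor?
\end{itemize}
In binary classification the first question is answered by the condition $\phi'(0)<0$ of \cite{BJM}. The pointwise argument behind that condition is not available here, because each value $g(x)$ takes part in all comparisons involving $x$. Earlier results concern binary labels or losses of a prescribed form (see Section \ref{sec:related}).

In this paper we answer both questions for arbitrary labels, without prescribing how the loss depends on them. A consistent loss can use a label only through two numbers $a(y)$ and $b(y)$, and it ranks by the ratio of their conditional means. It reaches the best pairwise risk only if it belongs to one of three explicit families. The main tool is to split one input into two with slightly different label distributions. This turns consistency into a linear identity between the derivative of the loss and the misranking cost.

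Section \ref{sec:main} states the results and applies them to specific losses. Section \ref{sec:related} compares them with earlier work. Section \ref{sec:tech} develops the splitting argument and the estimates needed for the converse. Section \ref{sec:proofs} proves the main results, and Section \ref{sec:concl} concludes. Two technical lemmas are proved in the Appendix.

\section{Main Results}\label{sec:main}

A \emph{loss} is a measurable function $\ell:\R\times\Y\times\Y\to[0,\infty)$ that is convex in $t$, bounded in $(y,y')$ for each $t$, and satisfies $\ell(t,y,y')=\ell(-t,y',y)$. The last condition is no restriction, since symmetrizing leaves the risk of every score unchanged. We write $\ell'$ for the derivative in $t$. Scores and pairwise predictors are bounded and measurable. We abbreviate $\E(Dg)$ to $\E(g)$ and put $\E^*=\inf_g\E(g)$.

Let $c(y,y')\ge0$ be a bounded measurable cost for placing the label $y$ below $y'$, with half the cost charged for a tie. The standard choices are $\mathbb I_{\{y>y'\}}$ and $(y-y')_+$. With $\omega(y,y')=c(y,y')-c(y',y)$, the misranking risk is
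\begin{equation}\label{eq:R}
\cR(g)=\tfrac12\EX\,c(Y,Y')-\tfrac14\EX\bigl[\omega(Y,Y')\sgn Dg(X,X')\bigr].
\end{equation}
We assume $\omega\not\equiv0$ and put $\cR^*=\inf_g\cR(g)$. The preferences defined by $\omega$ are not assumed to be transitive.

\begin{definition}
A loss is \emph{consistent for $\omega$} if, for every $\rho$ and every sequence of scores, $\E(g_n)\to\E^*$ implies $\cR(g_n)\to\cR^*$. It is \emph{exact} if $\E^*=\inf_f\E(f)$ for every $\rho$.
\end{definition}

For a function $a$ on $\Y$ we write $a$ and $a'$ for $a(y)$ and $a(y')$.

\begin{definition}\label{def:two}
A loss is a \emph{two-class loss} with bounded measurable weights $a,b:\Y\to\R$ if
\begin{equation}\label{eq:two}
\ell(t,y,y')=\ell(0,y,y')+ab'\phi(t)+a'b\,\phi(-t)+aa'p(t)+bb'q(t),
\end{equation}
where $\phi,p,q$ are convex and differentiable and vanish at $0$, the functions $p,q$ are even, $\phi'(0)<0$, $b\ge0$, and one of the following holds:
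\begin{center}
{\rm(A)} $a\ge0$;\qquad {\rm(B)} $\phi$ is linear and $p=0$.
\end{center}
\end{definition}

In case (A) this is a loss for bipartite ranking in which an example counts as $a(y)$ positives and $b(y)$ negatives. Case (B) is a limiting form that allows a signed weight. It contains the least-square loss, with $a=y$ and $b=1$.

\begin{theorem}\label{thm:1}
A loss $\ell$ is consistent for $\omega$ if and only if there is a two-class loss $\tl\le\ell$ whose weights satisfy
\begin{equation}\label{eq:omega}
\omega(y,y')=a(y)b(y')-a(y')b(y)
\end{equation}
and which has the same value of $\E^*$ as $\ell$ for every $\rho$. In that case the following hold.
\begin{itemize}
\item[(a)] One can choose $\tl$ and $\tau\in(0,\infty]$ so that $\tl=\ell$ for $|t|\le\tau$, and $\tl$ is affine in $t$ on $[\tau,\infty)$ and on $(-\infty,-\tau]$.
\item[(b)] If $\ell$ is real analytic in $t$, one can take $\tl=\ell$.
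\item[(c)] For every $\eps>0$ there is $\delta>0$, independent of $\rho$, such that $\E(g)-\E^*\le\delta$ implies $\cR(g)-\cR^*\le\eps$.
\end{itemize}
\end{theorem}

Thus an analytic loss is consistent exactly when it satisfies (\ref{eq:two}) and (\ref{eq:omega}). In general the passage to $\tl$ is needed. For $|y|\le M$, one can add to the least-square loss any convex penalty that vanishes for $|t|\le2M$, and $f_\rho$ remains optimal.

The next theorem describes all extensions of the least-square identity.

\begin{theorem}\label{thm:2}
Let $\ell$ be differentiable at $t=0$, with $\ell'(0,\cdot,\cdot)\not\equiv0$. Then $\ell$ is exact if and only if it is differentiable for $|t|<T$ and
$$\ell'(t,y,y')=k(t)\,W(t,y,y')\qquad(|t|<T),$$
where $k$ is continuous, even and positive, and $W$ is one of the following:
$$\begin{array}{lll}
{\rm(i)}& W=t\,bb'-(ab'-a'b), & u(A,B)=A/B;\\[3pt]
{\rm(ii)}& W=a'b\,e^{\lambda t}-ab'e^{-\lambda t},\quad a\ge0, & u(A,B)=\frac1{2\lambda}\log(A/B);\\[3pt]
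{\rm(iii)}& W=(aa'+bb')\sin\lambda t-(ab'-a'b)\cos\lambda t, & u(A,B)=\frac1\lambda\arctan(A/B).
\end{array}$$
Here $\lambda>0$, the functions $a$ and $b\ge0$ are bounded and measurable, and $T\in(0,\infty]$ is the length of the range of $u$ on the interior of the convex cone generated by the points $(a(y),b(y))$. Such a loss is consistent for $\omega=-\ell'(0,\cdot,\cdot)$.
\end{theorem}

In each family the role of $f_\rho$ is played by $u(\EX[a(Y)\mid x],\EX[b(Y)\mid x])$.

We now return to the algorithm. Let $G$ be a universal Mercer kernel on $\X$, so that its reproducing kernel Hilbert space $\cH_G$ is dense in $C(\X)$. Put $\kappa=\sup_{x,x'}\|G_x-G_{x'}\|_G$. For i.i.d.\ examples $(x_n,y_n)$, OPERA with the difference kernel and the loss $\ell$ is given by $g_1=g_2=0$ and
\begin{equation}\label{eq:opera}
g_{n+1}=g_n-\frac{\gamma_n}{n-1}\sum_{j=1}^{n-1}\ell'\bigl(Dg_n(x_n,x_j),y_n,y_j\bigr)(G_{x_n}-G_{x_j}),\qquad n\ge2.
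\end{equation}

\begin{theorem}\label{thm:3}
Let $\ell'$ be $L$-Lipschitz in $t$, and let $\gamma_n=\gamma n^{-\theta}$ with $\frac12<\theta<1$ and $0<\gamma\le1/(L\kappa^2)$.
\begin{itemize}
\item[(a)] For every $\rho$, $\E(g_n)\to\E^*$ almost surely. Hence $\cR(g_n)\to\cR^*$ almost surely if $\ell$ is consistent, and OPERA reaches $\inf_f\E(f)$ for every $\rho$ if and only if $\ell$ is exact.
\item[(b)] Suppose that $\ell$ is real analytic in $t$ and that $\ell'(0,\cdot,\cdot)$ is a negative multiple of $\omega$. If $\ell$ is not a two-class loss, there is a distribution with three input points for which $\liminf_n\cR(g_n)>\cR^*$ almost surely.
\end{itemize}
\end{theorem}

The failure in (b) does not come from the treatment of ties. Two inputs that the loss would order correctly on their own are strictly reversed in the presence of a third.

\subsection{Examples with specific losses}

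\begin{corollary}\label{cor:1}
\begin{itemize}
\item[(a)] Let $\Y\subset\R$ and $c=\mathbb I_{\{y>y'\}}$. A consistent loss exists if and only if $\Y$ has at most three points.
\item[(b)] Suppose that three labels satisfy $\omega(y_i,y_j)\ne0$ for $i\ne j$, and that each $\ell(\cdot,y_i,y_i)$ is constant. Then $\ell$ is not consistent for $\omega$.
\item[(c)] Let $\Y=[-M,M]$ and $\ell=\chi(t-y+y')$, where $\chi\ge0$ is even, convex and real analytic. Then $\ell$ is consistent for some $\omega$ if and only if $\chi(z)$ is $z^2$ or $\cosh\lambda z$ with $\lambda>0$, up to a positive factor and an additive constant.
\end{itemize}
\end{corollary}

Part (b) applies to every loss that discards pairs with equal labels. These include the pairwise hinge, exponential and logistic losses with any weights or margins, and the surrogate $(1-(y-y')t)^2$ mentioned in \cite{YZ}. All of them fail even for the cost $(y-y')_+$, for which $f_\rho$ is always an optimal score.

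Theorem \ref{thm:1} also supplies a repair. For $|y|\le M$ and any differentiable convex $\phi\ge0$ with $\phi'(0)<0$, the loss
$$(M+y)(M-y')\phi(t)+(M+y')(M-y)\phi(-t)$$
is consistent for the cost $(y-y')_+$.

All three families of Theorem \ref{thm:2} occur. Family (i) contains the least-square loss. Family (ii) contains $\cosh(t-y+y')$, and the last display with $\phi(t)=e^{-t}$ or $\phi(t)=\log(1+e^{-t})$. Family (iii) contains $1-\cos(t-y+y')$ for $|y|\le\pi/8$, continued affinely where $|t-y+y'|>\pi/2$.

\section{Related Work and Discussions}\label{sec:related}

We begin with online pairwise learning. Ying and Zhou \cite{YZ2} treat smooth margin losses with binary labels, and obtain rates in expectation when a minimizer exists in the hypothesis space. Lin, Lei, Zhang and Zhou \cite{LLZZ} treat more general convex losses. These papers bound the surrogate risk. Our proof of the convergence statement in Theorem \ref{thm:3}(a) uses the norm bound of \cite[Lemma 1]{YZ} and, as in \cite{YZ2}, a uniform bound on the bias of the gradient. Its purpose is to connect the two classifications with the algorithm.

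We next turn to consistency. For unrestricted pairwise predictors it reduces to classification calibration \cite{CLV}. For scores and binary labels, Gao and Zhou \cite{GZ} show that a convex, differentiable, nonincreasing margin loss with $\phi'(0)<0$ is consistent, and that the hinge loss is not. Uematsu and Lee \cite{UL1} obtain related results. With two labels the factorization in (\ref{eq:two}) is automatic, so the structural restriction in Theorem \ref{thm:1} begins with three.

The closest work on graded labels is \cite{UL2}. It identifies costs whose optimal ranking is a ratio of weighted conditional probabilities, and convex risks that recover this ratio. The order-preserving pairwise loss of \cite{BCGU} also has the form (\ref{eq:two}). Theorem \ref{thm:1} shows that constructions of this kind are the only ones. The form (\ref{eq:omega}) is familiar from Fishburn's characterization of transitive skew-symmetric bilinear preferences \cite{F}. Here transitivity is a conclusion, and the factorization extends from the cost to the loss.

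Duchi, Mackey and Jordan \cite{DMJ} and Calauz\`enes, Usunier and Gallinari \cite{CUG} prove inconsistency in the query model, where the supervision for a list of items has an arbitrary joint law. Our examples are independent, so the expected cost of a pair is bilinear in two conditional label distributions. Their negative results therefore do not carry over. For example, the logistic loss is inconsistent in \cite{DMJ} and consistent here for binary labels.

Finally, exactness of the binary exponential and logistic losses is known \cite{GZ,UL1}. Menon and Williamson \cite{MW} characterize it among binary proper composite losses by a sigmoid link. This is the binary instance of family (ii). We know of no earlier classification of consistent or exact losses for general labels.

\section{Splitting Argument and Technical Estimates}\label{sec:tech}

\subsection{Structure of a consistent loss}

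In this subsection $\ell$ is consistent for $\omega$. Fix labels with $\omega(y_1,y_2)>0$ and a finite set $F\subset\Y$ containing them. We regard functions on $F\times F$ as matrices, and as bilinear forms on $\R^F$. Put
$$P=(0,\infty)^F,\qquad N=\{\delta\in\R^F:\omega(\delta,\cdot)=0\}.$$
Since $\omega$ is antisymmetric and nonzero, $N$ has codimension at least two.

Let $\ell_t=\ell(t,\cdot,\cdot)$, with left and right derivatives $\ell_t^-$ and $\ell_t^+$. A \emph{slope} at $t$ is a matrix $v$ with $\ell_t^-\le v\le\ell_t^+$ entrywise. There is a \emph{kink} at $t$ if $\ell_t^-\ne\ell_t^+$.

A \emph{population} $\mu=(\mu_1,\dots,\mu_n)\in P^n$ stands for the distribution that gives $(x_i,y)$ mass proportional to $\mu_i(y)$, where the inputs $x_i$ are distinct. Up to a positive factor, the risk of the scores $s\in\R^n$ is
$$\E_\mu(s)=\sum_{i,j}\ell_{s_i-s_j}(\mu_i,\mu_j).$$
Let $S(\mu)$ be its set of minimizers, with scores taken modulo constants. By the sum rule for subgradients, $s\in S(\mu)$ if and only if there are slopes $v_{ij}=-v_{ji}^\top$ at $s_i-s_j$ such that
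\begin{equation}\label{eq:cert}
h_i(\mu_i)=0\ \text{ for all }i,\qquad\text{where } h_i=\sum_jv_{ij}(\cdot,\mu_j).
\end{equation}
We call $(v_{ij})$ a \emph{certificate} for $s$.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] If $s\in S(\mu)$ and $s_i=s_j$, then $\omega(\mu_i,\mu_j)=0$.
\item[(b)] The set $S(\mu)$ is nonempty and compact, it is upper semicontinuous in $\mu$, and $\min\E_\mu$ is continuous in $\mu$.
\item[(c)] There is no kink at $0$. If $\mu,\nu\in P$ and $\omega(\mu,\nu)>0$, then $\ell_0'(\mu,\nu)<0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Break all ties by vanishing perturbations that leave $i$ and $j$ adjacent. Do this in two ways, which differ only in the order of $i$ and $j$. Both sequences minimize $\E_\mu$. By (\ref{eq:R}), their misranking risks differ by a fixed nonzero multiple of $\omega(\mu_i,\mu_j)$, which must therefore vanish.

(b) By (a), some entry of $\ell_t$ is not constant in $t$. By convexity it tends to infinity in one direction, and the transposed entry does so in the other. Since $\ell\ge0$, the function $\E_\mu$ is coercive modulo constants, locally uniformly in $\mu$. The assertions follow.

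(c) Take $\nu\in P\setminus N$. The function $t\mapsto\ell_t(\nu,\nu)$ is even. A kink at $0$ would thus give $\ell_0^-(\mu,\nu)<0<\ell_0^+(\mu,\nu)$ for $\mu=\nu$, and hence for all $\mu$ near $\nu$. A tie would be optimal for all these pairs, contrary to (a). Finally, if $\ell_0'(\mu,\nu)\ge0$, the population $(\mu,\nu)$ has a minimizer with $s_1\le s_2$. This does not minimize $\cR$ when $\omega(\mu,\nu)>0$.
\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
Let $s\in S(\mu)$ have the certificate $(v_{ij})$, and let $\mu_i\notin N$.
\begin{itemize}
\item[(a)] The linear form $h_i$ is a multiple of $\omega(\cdot,\mu_i)$.
\item[(b)] If there is a kink at $t=s_i-s_j$, then $v_{ij}$ is not of the form $\ell_t^-+\alpha(\ell_t^+-\ell_t^-)$ with $0<\alpha<1$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\delta\in\R^F$ and small $\eps>0$, replace the $i$th input by two inputs with label measures $\mu^\pm=\mu_i/2\pm\eps\delta$, and give both the score $s_i$. Use the slope $\ell_0'$ between them, and the old slopes elsewhere. The forms $h_j$ do not change, and both new inputs have the form $h_i$. Moreover,
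\begin{equation}\label{eq:split}
h_i(\mu^\pm)=\pm\eps h_i(\delta),\qquad\omega(\mu^+,\mu^-)=\eps\,\omega(\delta,\mu_i).
\end{equation}
If $h_i(\delta)=0$, then (\ref{eq:cert}) holds and the tie is optimal. Lemma \ref{lem:basic}(a) then gives $\omega(\delta,\mu_i)=0$. So the kernel of $h_i$ is contained in the kernel of the nonzero form $\omega(\cdot,\mu_i)$, which proves (a).

For (b), suppose that $v_{ij}$ has the stated form. Put $K=\ell_t^+-\ell_t^-$ and choose $\delta$ with $\omega(\delta,\mu_i)\ne0$. Between $\mu^\pm$ and $\mu_j$ use
$$v_{ij}\mp\frac{\eps h_i(\delta)}{K(\mu^\pm,\mu_j)}\,K,$$
which is a slope for small $\eps$. This restores (\ref{eq:cert}) at both new inputs, and the two corrections cancel at $j$. So the tie is optimal, contrary to Lemma \ref{lem:basic}(a).
\end{proof}

Let $\tau_F\in[0,\infty]$ be the largest $r$ such that, for $|t|<r$, there is no kink at $t$ and $\ell_t'(\delta,\cdot)=0$ for all $\delta\in N$. By symmetry, $\ell_t'(\cdot,\delta)=0$ as well.

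\begin{lemma}\label{lem:local}
The subspace $N$ has codimension two, $N\cap P=\emptyset$, and $\ell_0'$ is a negative multiple of $\omega$. Let $\mu^0,\nu^0\in P$ satisfy $\omega(\mu^0,\nu^0)>0$, and let $t_0>0$ be the smallest minimizer of $t\mapsto\ell_t(\mu^0,\nu^0)$. Then $\tau_F\ge t_0$, and $\ell_t$ is not affine on $(0,t_0)$.
\end{lemma}

\begin{proof}
Consider a slope $v$ at some $t>0$ such that
\begin{equation}\label{eq:active}
v(\mu^0,\nu^0)<0.
\end{equation}
Let $\nu$ be near $\nu^0$, so that $\nu\notin N$ and $v(\mu^0,\nu)<0$. Choose $\mu^1\in P$ with $\omega(\mu^1,\nu)<0$. By Lemma \ref{lem:basic}(c), $v(\mu^1,\nu)\ge\ell_0'(\mu^1,\nu)>0$. Hence the kernel of $v(\cdot,\nu)$ is a hyperplane that meets $P$. It is spanned by its points $\mu\in P\setminus N$, because $N$ has codimension at least two.

For such a point $\mu$, the scores $(t,0)$ are optimal for $(\mu,\nu)$, with $v_{12}=v$. Apply Lemma \ref{lem:split}(a) to the populations $(\mu)$ and $(\mu,\nu)$. It shows that $\ell_0'(\cdot,\mu)$ and $\ell_0'(\cdot,\mu)+v(\cdot,\nu)$ are multiples of $\omega(\cdot,\mu)$. So the nonzero form $v(\cdot,\nu)$ is proportional to $\omega(\cdot,\mu)$.

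The linear map $\mu\mapsto\omega(\cdot,\mu)$ therefore sends a hyperplane into a line, and $N$ has codimension two. Also $v(\delta,\nu)=0$ for $\delta\in N$. Since $\nu$ ranges over an open set, $v(\delta,\cdot)=0$. Finally, $v$ occurs in a certificate, so Lemma \ref{lem:split}(b) applies to it.

Every slope at $t\in(0,t_0)$ satisfies (\ref{eq:active}). Thus there is no kink in this interval, and $\ell_t'(\delta,\cdot)=0$ there. The same argument for $(\nu^0,\mu^0)$, with the inequalities reversed, covers $(-t_0,0)$. Continuity covers $t=0$. Hence $\tau_F\ge t_0$. The form $\ell_0'$ is antisymmetric on the plane $\R^F/N$, so it is a multiple of $\omega$. The multiple is negative by Lemma \ref{lem:basic}(c).

Suppose that $\ell_{t_0}^-(\mu^0,\nu^0)<0$. Then there is a kink at $t_0$, and $\ell_{t_0}^-+\alpha(\ell_{t_0}^+-\ell_{t_0}^-)$ satisfies (\ref{eq:active}) for small $\alpha>0$. This is impossible by Lemma \ref{lem:split}(b). Hence $\ell_{t_0}^-(\mu^0,\nu^0)=0>\ell_0'(\mu^0,\nu^0)$, and $\ell_t$ is not affine on $(0,t_0)$.

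If $\mu\in N\cap P$, then $\ell_t'(\mu,\mu)=0$ on $(0,t_0)$. Every entry of $\ell_t'$ is nondecreasing, so every entry is constant there. This contradicts the previous paragraph.
\end{proof}

The factorization may fail beyond $\tau_F$, but that part of the loss never affects the minimal risk. Let $\ell^{(r)}\le\ell$ be equal to $\ell$ on $[-r,r]$, and continue it affinely with the slope $\ell_r^-$ on the right and $\ell_{-r}^+$ on the left. Denote its risk by $\E^{(r)}$, and put $\ell^{(\infty)}=\ell$.

\begin{lemma}\label{lem:range}
Suppose that $\tau_F<\infty$. For every population $\mu$ we have $\E_\mu^{(\tau_F)}\ge\min\E_\mu$ on $\R^n$, and every $s\in S(\mu)$ satisfies $\max_{i,j}|s_i-s_j|\le\tau_F$.
\end{lemma}

The proof is in the Appendix.

\subsection{Estimates for two-class losses}

Let $\ell$ be a two-class loss satisfying (\ref{eq:omega}). After rescaling $\omega$ and $\ell$, we may assume that $|a|+b\le1$ and $\phi'(0)=-1$. In this subsection $a,b$ denote the conditional means of the weights given $X$, and $a',b'$ those given $X'$. Likewise $g'=g(X')$. By independence, the formulas for $\omega$ and $\ell'$ remain valid for conditional means.

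For a score $g$ put $r(x)=\EX[\ell'(Dg(X,X'),Y,Y')\mid X=x]$ and
$$\Delta(g)=\EX\bigl[(ab'-a'b)_+\mathbb I_{\{g\le g'\}}\bigr],\qquad\eta(g)=\EX|r|,\qquad Q(g)=\tfrac12\EX\bigl[Dg\;\ell'(Dg,Y,Y')\bigr].$$
By (\ref{eq:R}), $\cR(g)-\cR^*\le\Delta(g)\le1$.

\begin{lemma}\label{lem:grad}
We have $\Delta(g)^2\le3\eta(g)+C\,Q(g)_+$, where $C$ depends only on $\phi$.
\end{lemma}

\begin{proof}
Consider case (A). Then $r=aH_+(g)+bH_-(g)$, where
\begin{align*}
H_+(s)&=\EX[b'\phi'(s-g')+a'p'(s-g')],\\
H_-(s)&=\EX[-a'\phi'(g'-s)+b'q'(s-g')]
\end{align*}
are nondecreasing. So $U=(-H_+)_+$ is nonincreasing, $V=(H_-)_+$ is nondecreasing, and $|aU(g)-bV(g)|\le|r|$. Write $r'=r(X')$. When $g\le g'$,
\begin{align*}
ab'V(g')&\le aa'U(g)+a|r'|\le a'bV(g')+a'|r|+a|r'|,\\
ab'U(g)&\le bb'V(g')+b'|r|\le a'bU(g)+b|r'|+b'|r|.
\end{align*}
Adding these gives $(ab'-a'b)_+\,(U+V)(g)\le|r|+|r'|$ on $\{g\le g'\}$. Put $J=\EX[aU(g)]$. Splitting this expectation into $\{g\ge s\}$ and $\{g<s\}$ shows that $J\le U(s)+V(s)+\eta$ for every $s$. Hence $\Delta\,(J-\eta)\le2\eta$, and so $\Delta J\le3\eta$.

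Since $p'$ is odd, $J\ge-\EX[aH_+(g)]=-\EX[ab'\phi'(Dg)]$. If $\phi'<0$ everywhere, this gives $J\ge\Delta$, because $\phi'\le-1$ on $(-\infty,0]$. Otherwise $\phi'(t_*)=0$ for some $t_*>0$. The function $(t-t_*)\phi'(t)$ is then nonnegative, and it is at least $t_*$ for $t\le0$. Also $Q\ge\EX[ab'Dg\,\phi'(Dg)]$, since $tp'(t)\ge0$ and $tq'(t)\ge0$. Therefore
$$t_*\Delta\le\EX[ab'(Dg-t_*)\phi'(Dg)]\le Q+t_*J.$$
In both situations, multiplying by $\Delta$ proves the claim.

In case (B), $r=-aB+bH(g)$, where $B=\EX b$ and $H(s)=\EX a+\EX[b'q'(s-g')]$ is nondecreasing. When $g\le g'$,
$$B(ab'-a'b)=bb'(H(g)-H(g'))-b'r+br'\le b'|r|+b|r'|.$$
So $\Delta\le2\eta$ if $B>0$. If $B=0$, then $\Delta=0$.
\end{proof}

A small excess risk need not force a small gradient, since $\ell'$ need not be uniformly continuous. We get around this by shrinking the score, which does not change its ranking. Let $\Lambda=\sup\ell(0,\cdot,\cdot)$. Let $m_K$ be a modulus of continuity of $\ell'$ on $[-K,K]$ that is valid for all labels. It exists by (\ref{eq:two}).

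\begin{lemma}\label{lem:shrink}
Let $\E(g)\le\E^*+h^2$ with $0<h\le\frac12$, and let $\hat g=(1-h)g$. Then, for every $K>0$,
$$Q(\hat g)\le h,\qquad\eta(\hat g)\le m_K(hK)+2(h+\Lambda)/K.$$
\end{lemma}

\begin{proof}
Convexity gives $h^2\ge\E(g)-\E(\hat g)\ge\frac{2h}{1-h}Q(\hat g)$, which proves the first bound.

Let $r$ be associated with $\hat g$, and consider the score $\hat g-\frac12hK\sgn r$. For a pair with $Dg=t$, it changes the gap $\hat t=(1-h)t$ by an amount $d$ with $|d|\le hK$. The first-order change in the risk is $-hK\eta(\hat g)$. Omitting the labels, the remainder is $\ell(\hat t+d)-\ell(\hat t)-d\,\ell'(\hat t)$, which is convex and nonnegative in $d$.

If $|t|\le K$, the remainder is at most $hKm_K(hK)$. If $|t|>K$, it is at most the sum of its values at $d=\pm ht$. That sum is $\ell(t)+\ell((1-2h)t)-2\ell(\hat t)$, which is nonnegative for every $t$. Hence
$$\E^*\le\E(\hat g)-hK\eta(\hat g)+hKm_K(hK)+\E(g)+\E((1-2h)g)-2\E(\hat g).$$
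Now use $\E(g)-\E(\hat g)\le h^2$ and $\E((1-2h)g)\le\E^*+h^2+2h\Lambda$.
\end{proof}

\section{Proof of Main Results}\label{sec:proofs}

For $m,m'\in\R^2$ write $[m,m']=m_1m_2'-m_1'm_2$.

\medskip\noindent{\bf Proof of Theorem \ref{thm:1}.}
\emph{Sufficiency and part (c).} The excess risk for $\tl$ is at most that for $\ell$. So we may assume that $\ell$ is a two-class loss. If $\E(g)\le\E^*+h^2$, then Lemmas \ref{lem:grad} and \ref{lem:shrink} give
$$(\cR(g)-\cR^*)^2\le\Delta(\hat g)^2\le3m_K(hK)+6(h+\Lambda)/K+Ch.$$
The right side does not depend on $\rho$. It becomes arbitrarily small if we choose first $K$ large and then $h$ small.

\emph{Necessity: the form of $\tl$.} Let $\ell$ be consistent. Define
$$\psi(y)=\Bigl(\frac{\omega(y,y_2)}{\omega(y_1,y_2)},\ \omega(y_1,y)\Bigr),$$
and extend $\psi$ linearly to each $\R^F$. By Lemma \ref{lem:local}, its kernel is $N$. The antisymmetric forms $\omega$ and $[\psi(\cdot),\psi(\cdot)]$ on the plane $\R^F/N$ agree at $(y_1,y_2)$. Hence $\omega(y,y')=[\psi(y),\psi(y')]$ for all labels.

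Since $N\cap P=\emptyset$, each $\psi(F)$ lies in a closed half-plane through the origin. By compactness of the unit circle, so does $\psi(\Y)$. Let $\mathcal C$ be the closed convex cone generated by $\psi(\Y)$. After a linear change of coordinates with determinant one, $\psi=(a,b)$ and $\mathcal C$ is either the positive quadrant or the upper half-plane.

The numbers $\tau_F$ do not increase when $F$ grows. Put $\tau=\inf_F\tau_F$. Since $\ell'(0,y_1,y_2)<0$, there is $t_1>0$ with $\ell_{t_1}^+(y_1,y_2)<0$. Apply Lemma \ref{lem:local} with $\mu^0,\nu^0$ close to the point masses at $y_1,y_2$. It gives $\tau_F\ge t_1$ for every $F$, so $\tau>0$.

Put $\tl=\ell^{(\tau)}$. This function is differentiable in $t$, and
\begin{equation}\label{eq:M}
\tl\,'(t,y,y')=\psi(y)^\top M(t)\psi(y')\qquad(t\in\R)
\end{equation}
for a continuous $2\times2$ matrix $M(t)$, which is determined by the labels $y_1,y_2$. We have $M(-t)=-M(t)^\top$, and $m^\top M(t)m'$ is nondecreasing in $t$ for all $m,m'\in\mathcal C$. Taking $\phi'=M_{12}$, $p'=M_{11}$ and $q'=M_{22}$ gives (\ref{eq:two}). If $\mathcal C$ is the quadrant, we are in case (A). Otherwise $\pm(1,0)\in\mathcal C$, so $M_{11}$ and $M_{12}$ are constant, and we are in case (B).

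Part (a) holds by construction. If $\ell$ is analytic, the identity $\ell_t'(\delta,\cdot)=0$ extends to all $t$. Then $\tau=\infty$, which gives part (b).

\emph{Necessity: the minimal risks.} We may assume that $\tau<\infty$. We claim that any nonnegative $\mu_1,\dots,\mu_n$ supported in a finite set $F$ satisfy
\begin{equation}\label{eq:finite}
\E_\mu^{(\tau)}(s)\ge\min_{s'\in[0,\tau+1]^n}\E_\mu(s')\qquad(s\in\R^n).
\end{equation}
Take $F'\supset F$ with $\tau_{F'}\le\tau+1$. Add $\eps$ to every coordinate in $F'$, apply Lemma \ref{lem:range}, and let $\eps\to0$. This gives (\ref{eq:finite}) with $\E_\mu^{(\tau_{F'})}$ on the left. Now let $\tau_{F'}\to\tau$. Then $\ell^{(\tau_{F'})}\to\tl$ on $F\times F$, because either $\tau_F=\tau$, or $\ell_t$ is continuously differentiable near $\pm\tau$ on $F\times F$. This proves the claim.

Let $\rho$ be arbitrary, and let $g$ take finitely many values. Regard its level sets as $n$ inputs, and apply (\ref{eq:finite}) to the empirical measures of an i.i.d.\ sample. By the strong law for bounded V-statistics, the empirical risks converge almost surely. They are uniformly Lipschitz on the cube, so their minima converge too. Hence $\E^{(\tau)}(g)\ge\E^*$. Uniform approximation extends this to every score, so $\tl$ and $\ell$ have the same minimal risk.

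Finally, (\ref{eq:finite}) for two inputs with deterministic labels gives $\tl\ge0$. Thus $\tl$ is a loss. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{thm:2}.}
Put $\omega=-\ell'(0,\cdot,\cdot)$, and fix $y_1,y_2$ with $\omega(y_1,y_2)>0$.

\emph{The three families are exact.} In each family $\omega=k(0)(ab'-a'b)$, so the weight vectors at $y_1$ and $y_2$ are linearly independent. Form $\rho_\eps$ from $\rho$ by replacing the label, with probability $\eps$, by a fair choice between $y_1$ and $y_2$. The conditional mean $m(x)$ of $(a,b)$ then stays in a compact subset of the open cone. So $g=u\circ m$ is bounded, and $|Dg|<T$.

By substitution, the conditional mean of $W(t,Y,Y')$ vanishes at $t=Dg(x,x')$. Thus $Dg$ is an optimal pairwise predictor for $\rho_\eps$. For every $f$ we get
$$(1-\eps)^2\E_\rho^*\le\E_{\rho_\eps}^*\le\E_{\rho_\eps}(f).$$
Letting $\eps\to0$ proves exactness.

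\emph{An exact loss is consistent.} Along a minimizing sequence of scores, the conditional excess risk given $(X,X')$ tends to zero in $L^1$. Consider a pair at which the conditional mean of $\omega$ is positive. The conditional risk there has a negative derivative at $0$. Its excess on $\{t\le0\}$ is therefore bounded below by a positive number depending only on the pair. So the probability of such a pair with $Dg_n\le0$ tends to zero, and (\ref{eq:R}) gives $\cR(g_n)\to\cR^*$.

\emph{The optimal gap is additive.} Let $\ell$ be exact. By the previous step we may use $\tl,\tau,\psi,\mathcal C$ and $M$ from the proof of Theorem \ref{thm:1}. Here $m^\top M(0)m'=-[m,m']$. Let $I$ be the open arc of directions in the interior of $\mathcal C$, ordered by $m>m'$ when $[m,m']>0$. For $m,m'\in I$ consider the interval
$$Z(m,m')=\{t:m^\top M(t)m'=0\}=-Z(m',m).$$

Any three directions $m_1,m_2,m_3\in I$ are the images under $\psi$ of a population over some finite $F$. By exactness, each gap $s_i-s_j$ of a minimizer minimizes $\ell_t(\mu_i,\mu_j)$. It then also minimizes $\tl_t(\mu_i,\mu_j)$, which is no larger and has the same minimum. Hence
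\begin{equation}\label{eq:add}
\text{there are }t_{ij}\in Z(m_i,m_j)\text{ with }t_{12}+t_{23}=t_{13}.
\end{equation}

Let $t\in Z(m,m')$. The linear form $\xi\mapsto\xi^\top M(t)m'$ is positive for $\xi<m'$ if $t\ge0$, and negative for $\xi>m'$ if $t\le0$. In both cases it is nonzero, so it is positive for $\xi<m$ and negative for $\xi>m$. Thus $Z(\xi,m')$ lies strictly to the left of $t$ for $\xi<m$, and strictly to the right for $\xi>m$. In particular, the intervals $Z(\cdot,m')$ are disjoint, and all but countably many are single points.

Given $m,m'$, choose $m''$ such that $Z(m,m'')$ and $Z(m',m'')$ are single points. As $\xi\to m$, the interval $Z(\xi,m'')$ shrinks to $Z(m,m'')$. By (\ref{eq:add}), there are points of $Z(\xi,m')$ that converge to $z=Z(m,m'')-Z(m',m'')$. Approaching $m$ from both sides shows that $Z(m,m')=\{z\}$. So every $Z$ is a single point, and (\ref{eq:add}) gives
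$$Z(m,m')=u(m)-u(m')$$
for a continuous, strictly increasing function $u$ on $I$. Let $T$ be the length of $u(I)$. Since $M$ is constant on $[\tau,\infty)$ and every $Z$ is a single point, $T\le\tau$. Hence $\ell=\tl$ for $|t|<T$.

\emph{The three families.} Define matrices $S_t$ by $m^\top M(t)m'=-[m,S_tm']$. They are continuous in $t$, and $S_0$ is the identity. For $|t|<T$, the matrix $S_t$ sends $m'$ to a nonzero multiple of $u^{-1}(u(m')+t)$, on the nonempty open arc where this is defined. In particular it is invertible.

Two projective maps that agree on an arc are equal. So, in $\mathrm{PGL}_2(\R)$, we have $S_{s+t}=S_sS_t$ for small $s,t$, and $S_t=(S_{t/n})^n$ for $|t|<T$. A continuous local one-parameter subgroup of a Lie group is an exponential. Therefore
$$S_t=k(t)e^{t\Omega}\qquad(|t|<T),$$
where $\Omega$ has trace zero and $k$ is continuous and positive. The relation $M(-t)=-M(t)^\top$ shows that $k$ is even.

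The flow $e^{t\Omega}$ strictly increases $u$, so $[\Omega m,m]>0$ on $I$. Up to conjugation in $\mathrm{SL}_2(\R)$, a nonzero matrix of trace zero acts as
$$(A,B)\mapsto\pm(B,0),\qquad(A,B)\mapsto\lambda(A,-B),\qquad\text{or}\qquad(A,B)\mapsto\pm\lambda(B,-A),$$
with $\lambda>0$. The values of $[\Omega m,m]$ are $\pm B^2$, $2\lambda AB$ and $\pm\lambda(A^2+B^2)$. So only the plus signs occur. After replacing $\psi$ by $-\psi$ if needed, or rotating in the third case, we have $B>0$ on $I$. In the second case $A>0$ as well.

Computing $-[\psi(y),e^{t\Omega}\psi(y')]$ now gives the three functions $W$. In each case the listed function $u$ increases by $t$ along the flow, so it equals our $u$ up to a constant. \hfill$\Box$

\medskip
For Theorem \ref{thm:3}, put $\widehat\E_n(g)=\frac1{n-1}\sum_{j<n}\ell(Dg(x_n,x_j),y_n,y_j)$, so that $g_{n+1}=g_n-\gamma_n\nabla\widehat\E_n(g_n)$. Let $\bar\E_n$ be its expectation over $(x_n,y_n)$ alone. Norms and gradients are taken in $\cH_G$, and $C$ denotes constants that do not depend on $n$ or $R$. The following estimate is proved in the Appendix.

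\begin{lemma}\label{lem:dev}
For $R\ge1$ and $n\ge2$, we have $\EX\sup_{\|g\|\le R}\|\nabla\bar\E_n(g)-\nabla\E(g)\|^2\le CR^2/n$.
\end{lemma}

\noindent{\bf Proof of Theorem \ref{thm:3}.}
(a) A nonnegative function with an $L$-Lipschitz derivative satisfies $\ell'^2\le2L\ell$. Hence $\|\nabla\widehat\E_n\|^2\le2L\kappa^2\widehat\E_n$. By convexity, every $g\in\cH_G$ satisfies
\begin{equation}\label{eq:step}
\|g_{n+1}-g\|^2\le\|g_n-g\|^2+2\gamma_n\widehat\E_n(g)-2\gamma_n(1-\gamma_nL\kappa^2)\widehat\E_n(g_n).
\end{equation}
Taking $g=0$ gives $\|g_n\|\le R_n:=Cn^{(1-\theta)/2}$.

Let $\zeta_n^2$ be the supremum in Lemma \ref{lem:dev} for $R=R_n$. Then $\EX\zeta_n^2\le Cn^{-\theta}$, and
$$|\bar\E_n(g_n)-\E(g_n)|\le\xi_n:=R_n\zeta_n+|\bar\E_n(0)-\E(0)|,\qquad\EX\xi_n\le Cn^{1/2-\theta}.$$
The gradient of $\E$ is $L\kappa^2$-Lipschitz, and $-\langle\nabla\E(g_n),\nabla\bar\E_n(g_n)\rangle\le\zeta_n^2/4$. So the conditional expectation of $\E(g_{n+1})$, given the first $n-1$ examples, is at most
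$$(1+C\gamma_n^2)\E(g_n)+\gamma_n\zeta_n^2/4+C\gamma_n^2\xi_n.$$
We have $\sum\gamma_n^2<\infty$, and the last two terms have summable expectations. By the Robbins--Siegmund theorem \cite{RS}, $\E(g_n)$ converges almost surely.

Now take expectations in (\ref{eq:step}). Since $\sum\gamma_n=\infty$, $\gamma_n\to0$ and $\EX\xi_n\to0$, we get $\liminf_n\EX\,\E(g_n)\le\E(g)$ for every $g\in\cH_G$. The space $\cH_G$ is dense in $L^2(\rho_\X)$, on which $\E$ is continuous. So this lower limit is at most $\E^*$. Since $\E(g_n)\ge\E^*$, Fatou's lemma shows that the almost sure limit is $\E^*$.

(b) Parts (b) and (c) of Lemma \ref{lem:basic} hold here because of the assumption on $\ell'(0,\cdot,\cdot)$. For $\mu,\nu\in P$, the function $\ell_t(\mu,\nu)$ is analytic, convex and coercive, hence strictly convex. So every population has a unique minimizer.

Consider all finite $F$, and all populations $(\mu,\nu)$ with $\mu\notin N$ and optimal gap $t\ne0$. Put $h=\ell_0'(\cdot,\mu)+\ell_t'(\cdot,\nu)$. Suppose that $h$ is always a multiple of $\omega(\cdot,\mu)$. There are no kinks, and $\ell_0'(\cdot,\mu)$ is such a multiple by assumption, so the proof of Lemma \ref{lem:local} applies. Analyticity gives $\tau_F=\infty$. The derivation of (\ref{eq:two}) in the proof of Theorem \ref{thm:1} then shows that $\ell$ is a two-class loss, contrary to the hypothesis.

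So $h$ and $\omega(\cdot,\mu)$ are linearly independent for some such population. Choose $\delta$ with $h(\delta)>0$ and $\omega(\delta,\mu)>0$, and split $\mu$ into $\mu^\pm=\mu/2\pm\eps\delta$. By (\ref{eq:split}), $\omega(\mu^+,\mu^-)>0$, and the gradient of the new risk at $(t,t,0)$ is $2\eps h(\delta)(1,-1,0)$. By convexity, the new minimizer places $\mu^+$ strictly below $\mu^-$.

As $\eps\to0$, this minimizer tends to $(t,t,0)$. For small $\eps$, its three scores are therefore distinct, and $\mu^+,\mu^-$ are adjacent. Exchanging these two lowers $\cR$. By (a) and coercivity, the score differences of $g_n$ converge almost surely to those of this minimizer. Hence $\liminf_n\cR(g_n)>\cR^*$. \hfill$\Box$

\medskip\noindent{\bf Proof of Corollary \ref{cor:1}.}
(a) On four labels the matrix $\sgn(y-y')$ has determinant one, so (\ref{eq:omega}) fails. On two or three labels, (\ref{eq:omega}) holds with $a=\mathbb I_{\{y>\min\Y\}}$ and $b=\mathbb I_{\{y<\max\Y\}}$. The loss $ab'e^{-t}+a'be^t$ is then consistent.

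(b) Suppose that $\ell$ is consistent. By (\ref{eq:M}), the quadratic form $m^\top M(t)m$ vanishes on three distinct lines. So $M(t)$ is antisymmetric, and $\tl\,'(t,y,y')=\sigma(t)\omega(y,y')$ for a scalar function $\sigma$ with $\sigma(0)<0$. Convexity at $(y_1,y_2)$ and at $(y_2,y_1)$ forces $\sigma$ to be constant. This contradicts $\tl\ge0$.

(c) Both losses are consistent by Theorem \ref{thm:2}. Conversely, Theorem \ref{thm:1} shows that $\chi'(y-y')$ is a positive multiple of $ab'-a'b\not\equiv0$. Differentiating in $y'$ at $0$ shows that $\chi',\chi'',\chi'''$ are linearly dependent on $[-M,M]$, and hence on $\R$. Parity gives $\chi'''=\sigma\chi'$ for a constant $\sigma$. So $\chi'(z)$ is a multiple of $z$, $\sinh\lambda z$ or $\sin\lambda z$. Convexity excludes the last. \hfill$\Box$

\section{Conclusion}\label{sec:concl}

We have determined how far the least-square theory of ranking by scores extends to other convex pairwise losses. Correct ranking requires a two-class loss, and the optimal pairwise risk requires one of three families. In particular, any ranking that a convex pairwise loss learns consistently is determined by two ordinary regression functions.

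Several questions remain. Our proofs use convexity throughout, and they say nothing about nonconvex losses. We have not optimized the bound behind Theorem \ref{thm:1}(c), and a sharp version would lead to rates for the misranking risk of OPERA. It would also be useful to know whether the splitting argument classifies losses on lists of more than two examples.

\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{lem:range}.}
Write $\tau=\tau_F$ and $\pi=\ell-\ell^{(\tau)}$. The entries of $\pi_t$ are convex and nonnegative, and they vanish on $[-\tau,\tau]$. By the maximality of $\tau$, we have $\pi_t\ne0$ for $|t|>\tau$.

Call a population \emph{good} if $\E_\mu^{(\tau)}\ge\min\E_\mu$ everywhere. This is a closed condition. For a good population, the term $\pi$ contributes nothing at a minimizer, so all its gaps are at most $\tau$. Conversely, a minimizer with all gaps smaller than $\tau$ is a local, hence global, minimizer of $\E_\mu^{(\tau)}$, and then $\mu$ is good. It remains to show that every population is good. Suppose that $\mu$ is not.

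\emph{Step 1: reduction to one large gap.} By Lemma \ref{lem:local}, there is a linear form $\beta$ that vanishes on $N$ and is positive on $P$. On $P$ we can then write
$$\omega(\nu,\nu')=\beta(\nu)\beta(\nu')\bigl(u(\nu)-u(\nu')\bigr),$$
where $\beta u$ is linear. After a small perturbation and a relabelling, we may assume that $u(\mu_1)>\dots>u(\mu_n)$. Fix $k\in\{1,n\}$, and put
$$\mu_i(\alpha)=\alpha\mu_i+(1-\alpha)\frac{\beta(\mu_i)}{\beta(\mu_k)}\mu_k,\qquad0\le\alpha\le1.$$
This path fixes $\mu_k$. For $\alpha>0$ it preserves the strict order of the values $u$, so consistency forces $s_1>\dots>s_n$ for every minimizer.

At $\alpha=0$, all gaps of a minimizer lie in the interval where the even function $\ell_t(\mu_k,\mu_k)$ is minimal. The matrix $\ell_t$ is affine there, so by Lemma \ref{lem:local} this interval is a compact subset of $(-\tau,\tau)$. By upper semicontinuity, $\mu(\alpha)$ is good for small $\alpha$.

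Let $\mu^*$ be the last good population on the path. Its parameter lies in $(0,1)$. All its minimizers lie in the open set
$$O=\{s:\ s_1>\dots>s_n,\ \ s_i-s_j<\tau\text{ for all }(i,j)\ne(1,n)\}.$$
So $S(\nu)\subset O$ for every population $\nu$ in a convex open neighbourhood $\cU$ of $\mu^*$. Choose a later point $\mu^\dagger\in\cU$ of the path. It is not good.

\emph{Step 2: a one-dimensional problem.} Let $\nu\in\cU$. The convex function
$$s\mapsto\E_\nu^{(\tau)}(s)+2\pi_{s_1-s_n}(\nu_1,\nu_n)$$
agrees with $\E_\nu$ on $O$. It therefore has the same compact set of minimizers, and it is coercive modulo constants. Hence
$$\Phi_\nu(t)=\min\{\E_\nu^{(\tau)}(s):s_1-s_n=t\}$$
is attained, and it is continuous in $\nu$. It is convex and differentiable in $t$, because $\E_\nu^{(\tau)}$ is convex and differentiable. Pointwise convergence of differentiable convex functions implies convergence of their derivatives \cite[Theorem 25.7]{Ro}. So $\Phi_\nu'(t)$ is continuous in $\nu$.

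Let $t\ge\tau$, and let $w$ be a slope of $\pi$ at $t$. Its entries are nonnegative. Put
$$\Psi(\nu)=\Phi_\nu'(t)+2w(\nu_1,\nu_n).$$
At a point $s$ attaining $\Phi_\nu(t)$, the gradient of $\E_\nu^{(\tau)}$ is $\Phi_\nu'(t)(e_1-e_n)$. Thus, if $\Psi(\nu)=0$, then $s\in S(\nu)$. A certificate is given by the derivatives of $\ell^{(\tau)}$, with $w$ added to $v_{1n}$ and $-w^\top$ added to $v_{n1}$. The derivatives of $\ell^{(\tau)}$ vanish when either argument lies in $N$. Lemma \ref{lem:split}(a), applied at the inputs $1$ and $n$, therefore gives
\begin{equation}\label{eq:w}
w(\delta,\nu_n)=w(\nu_1,\delta)=0\qquad(\delta\in N).
\end{equation}

\emph{Step 3: extension beyond $\tau$.} Since $\mu^*$ is good, $\Phi_{\mu^*}$ has a minimizer in $(0,\tau]$, and so $\Phi_{\mu^*}'(\tau)\ge0$. On the other hand, $\Phi_{\mu^\dagger}'(\tau)<0$. Otherwise $\Phi_{\mu^\dagger}(t)+2\pi_t(\mu_1^\dagger,\mu_n^\dagger)$ would have a minimizer in $(0,\tau]$ at which $\Phi_{\mu^\dagger}'=0$, and $\mu^\dagger$ would be good.

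Hence $\Psi(\mu^*)>0>\Psi(\mu^\dagger)$ whenever $w\ne0$ and both $w$ and $t-\tau$ are small enough. These inequalities persist when a sufficiently small vector $\xi$ is added to the common $k$th entry $\mu_k$ of the two populations. By the intermediate value theorem, for every such $\xi$ there is $\nu\in\cU$ with $\nu_k=\mu_k+\xi$ and $\Psi(\nu)=0$.

If there were a kink at $\tau$, the choice $t=\tau$ and $w=\alpha\pi_\tau^+$, with small $\alpha>0$, would contradict Lemma \ref{lem:split}(b). So $\pi_\tau^+=0$. All slopes of $\pi$ at $t\in(\tau,\tau+\eps)$ are therefore small when $\eps$ is small, and they are nonzero because $\pi_t\ne0$. The choice $w=(\pi_t^-+\pi_t^+)/2$ and Lemma \ref{lem:split}(b) exclude kinks in this interval.

Finally take $w=\pi_t'$, and let $\xi$ vary. For $k=n$, equation (\ref{eq:w}) gives $\pi_t'(\delta,\cdot)=0$. For $k=1$, it gives $\pi_t'(\cdot,\delta)=0$, which by symmetry is the required identity at $-t$. Thus $\tau_F>\tau$, a contradiction. \hfill$\Box$

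\medskip\noindent{\bf Proof of Lemma \ref{lem:dev}.}
By Jensen's inequality we may fix $(x_n,y_n)=(x,y)$. After division by $R$, we must bound the supremum of the centred empirical process of the products $A_gB_v$, where
$$A_g(x',y')=\ell'(Dg(x,x'),y,y')/R,\qquad B_v(x',y')=Dv(x,x'),$$
with $\|g\|\le R$ and $\|v\|\le1$. Both classes are bounded by a constant. The Rademacher average of $\{B_v\}$ is at most $\kappa/\sqrt{n-1}$.

We use the contraction principle \cite[Theorem 4.12]{LT}: composition with Lipschitz maps multiplies a Rademacher average, taken without absolute values, by at most the Lipschitz constant. It bounds the average of $\{A_g\}$ by $L\kappa/\sqrt{n-1}$. Since $4AB=(A+B)^2-(A-B)^2$, a second application bounds the average of the products by $C/\sqrt n$. By symmetrization, the expected supremum is at most $C/\sqrt n$. Changing one example changes the supremum by at most $C/n$, so its variance is at most $C/n$ by the Efron--Stein inequality. \hfill$\Box$

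\end{document}
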